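# Regret Bounds for Decentralized Learning without Common Information: An Infinite Hierarchy of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperating agents that learn from different data may select control laws that do not fit together. We determine how much regret this causes. We consider teams with finitely many local control laws, an arbitrary directed communication graph, and an unknown parameter that some agents can estimate from independent samples. For every such team with Lipschitz losses, the minimax regret is given by the value of an auxiliary deterministic game, up to logarithmic factors and the single-agent rate. For affine losses we solve the game. The regret is $\tilde\Theta(T^{1/2+1/(2k+2)})$, where $k\in\{0,1,\dots,\infty\}$ is a combinatorial invariant of the team, and every $k$ occurs with two agents. Linear regret and $\sqrt T$ regret are thus the two ends of an infinite hierarchy. When samples are costly we obtain two further hierarchies, and a shared random seed strictly improves the exponent whenever $1\le k<\infty$. Finally, we give a linear-quadratic (LQ) system with decoupled dynamics whose minimax regret is $\tilde\Theta(T^{3/4})$, although every agent can estimate the model without exploring.

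## 1 Introduction

Vehicle fleets, robot teams and sensor networks are operated by agents that share an objective but not their observations. When the model is unknown, each agent has to estimate it and also has to act consistently with the estimates of the others. The second task has no counterpart in single-agent learning, and it is a central difficulty of Multi-Agent Reinforcement Learning (MARL).

Asghari, Ouyang and Nayyar (2020) studied this difficulty for dynamically decoupled LQ systems with a coupled cost. They gave a linear lower bound when an agent receives nothing about an unknown system. They gave a $\tilde O(\sqrt T)$ upper bound when all agents see the state of that system. In the latter case the agents feed the same data and the same random seed to copies of one learner, so their estimates never differ.

Many teams lie between these cases. Identical robots can each learn their common model, but from different trajectories. Their estimates are accurate and unequal, and near a parameter at which the best joint plan changes, they may carry out parts of different plans.

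We determine the cost of this disagreement. Our results are the following.

1. For every finite team with Lipschitz losses and every communication graph, the minimax regret is characterized by a game that involves no data (Theorem 1).
2. For affine losses, the regret exponent depends only on a *coordination depth* $k$ (Theorem 2). With free samples, the nonzero rates have exactly the exponents $1,\frac34,\frac23,\frac58,\frac35,\dots$ and their limit $\frac12$. We also find all exponents when samples are costly, with and without a shared seed.
3. The exponent $\frac34$ occurs within the LQ model of Asghari et al., against the optimal decentralized policy. Adding one link reduces the regret to $\tilde O(\sqrt T)$ without changing the optimal cost (Theorem 3).

In the auxiliary game, Nature reveals the parameter at increasing resolution while the team commits to shrinking connected sets of nearly optimal joint actions. A winning strategy of the team yields a learning algorithm. Conversely, every learning algorithm with small regret contains a winning strategy.

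**Related work.** Ye et al. (2022) obtain $\tilde O(\sqrt T)$ regret for partially nested LQ problems, and against a linear comparator for other information patterns. Xu et al. (2026) give $\sqrt T$ and $T^{2/3}$ upper bounds for episodic problems with information asymmetry. For a single agent, finite partial monitoring has only four minimax rates: $0$, $\sqrt T$, $T^{2/3}$ and $T$ (Bartók et al., 2014). We know of no earlier classification of minimax rates for teams with private data.

The closest work concerns multi-player bandits without communication. Bubeck and Budzinski (2020) and Bubeck, Budzinski and Sellke (2021) obtain $\tilde O(\sqrt T)$ regret using randomized partitions in which nearby estimates lead to compatible actions. Our algorithm builds on that idea. Liu and Sellke (2022) prove gap-dependent lower bounds for the same problem from topological obstructions at several scales.

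Randomized rounding, and its sequential version, are also tools of replicable learning (Impagliazzo et al., 2022; Hopkins et al., 2024). Our simplest example of depth one is essentially the coin problem of those papers. Connectivity of joint decisions is a classical criterion for solvability in distributed computing (Biran et al., 1990). Our LQ example contains the Gaussian test channel (Bansal and Başar, 1987).

**Notation.** For parameters, $|\cdot|$ is the maximum norm. KL and TV denote relative entropy and total variation distance. Hidden constants, and the small positive constants denoted by $c$, depend only on the problem instance. A tilde also hides powers of $\log T$. The horizon $T\ge2$ is known.

## 2 Problem Formulation

A team of $N$ agents acts for $T$ episodes. In each episode, agent $n$ selects a local control law, called its *action*, from a finite set $\mathcal A^n$. Let $\mathcal A=\prod_n\mathcal A^n$ and $M=|\mathcal A|$. The joint action $a$ has expected cost $\ell(a,\theta)$. The function $\ell$ is known and Lipschitz in $\theta$. The parameter $\theta$ is an unknown element of a compact convex set $\Theta\subset\mathbb R^d$.

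### 2.1 The optimal multi-agent problem

Define
$$J(\theta)=\min_a\ell(a,\theta),\qquad \Delta(a,\theta)=\ell(a,\theta)-J(\theta),\qquad \mathrm{Opt}(\theta)=\{a:\Delta(a,\theta)=0\}.$$
After rescaling, we may assume that $\Theta\subseteq[0,1]^d$, that $0\le\Delta\le1$, and that each $\Delta(a,\cdot)$ is 1-Lipschitz.

For example, take finite systems $x^n_{h+1}=f^n(x^n_h,u^n_h,w^n_h)$ with an arbitrary coupled cost over a fixed episode length. Suppose the disturbances of some systems have an unknown law $\theta$. The deterministic local control laws form a finite set that contains a team optimum, and $\ell$ is polynomial in $\theta$. Affine losses arise when $\theta$ is a vector of mean costs or the law of a single state of nature.

### 2.2 The multi-agent reinforcement learning problem

The agents are the vertices of a directed graph. Agent $m$ *reaches* agent $n$ if $m=n$ or there is a directed path from $m$ to $n$. A nonempty subset of the agents are *sensors*. Sensor $m$ draws from an i.i.d. sequence of samples with law $P^m_\theta$, such as the disturbances of its own system. The sequences of different sensors are independent.

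**Assumption 1.** There is $B\ge1$ such that, for every sensor $m$ and all $\theta,\theta'\in\Theta$:

(a) $\mathrm{KL}(P^m_\theta\|P^m_{\theta'})\le B|\theta-\theta'|^2$.

(b) For every $n$, some $\Theta$-valued estimator based on $n$ samples has error at most $B\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$, for all $\delta\in(0,1)$.

Gaussian location families satisfy this assumption. So do finite distributions whose probabilities are bounded away from zero.

Links have unlimited capacity. An agent's decisions may therefore depend on all samples received so far by the sensors that reach it, and on a shared seed $\omega$ if there is one. Costs are not observed. We consider three problems.

1. `FREE`: each sensor receives one sample after every episode.
2. `PAID`: each sensor may buy one sample after every episode at unit cost, and there is a shared seed.
3. `PAID-NS`: the same as `PAID`, with no seed.

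For `FREE`, our lower bounds allow a seed and our algorithm does not use one. Private coins of a sensor can be included in its samples. The minimax regret is
$$R^*(T)=\inf_\pi\sup_{\theta\in\Theta}\mathbb E^\pi_\theta\Big[\sum_{t=1}^T\Delta(a_t,\theta)+\#\{\text{samples bought}\}\Big].$$

## 3 An Auxiliary Coordination Game

Two joint actions are *adjacent* if some sensor reaches every agent at which they differ. Such a sensor can order the change on its own. Connectedness and components of subsets of $\mathcal A$ refer to this relation. The communication graph enters our characterization only through it.

Fix $\beta\in\{1,2\}$, an integer $H\ge1$ and a number $v\ge2^{1-H}$. For $0\le j\le H$, set
$$r_j=v\,2^{\beta(H-j)},\qquad L_j(\theta)=\{a:\Delta(a,\theta)\le r_j\}.$$
In $\texttt{GAME}(\beta,H,v)$, the team first picks a component $C_0$ of $\mathcal A$. Each round $j=1,\dots,H$ then has two moves.

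1. Nature picks $\theta_j\in\Theta$, subject to $|\theta_j-\theta_{j-1}|\le2^{1-j}$ if $j\ge2$.
2. The team picks a component $C_j$ of $L_j(\theta_j)$ with $C_j\subseteq C_{j-1}$. It loses if there is none.

The team wins if it completes all rounds. Since $r_{j-1}-r_j\ge2^{1-j}$,
$$L_j(\theta)\subseteq L_{j-1}(\theta')\quad\text{whenever }|\theta-\theta'|\le2^{1-j}.\tag{1}$$
A component of $L_j(\theta_j)$ is therefore a legal reply as soon as it meets $C_{j-1}$.

Let $v_\beta(H)$ be the infimum of the numbers $v\ge2^{1-H}$ for which the team has a winning strategy. Clearly $v_\beta(H)\le1$.

For affine losses a finite game will suffice. Let $\mathcal S=\{\mathrm{Opt}(\theta):\theta\in\Theta\}$. The team picks a component $D_0$ of $S_0=\mathcal A$. In round $i\ge1$, Nature names $S_i\in\mathcal S$ with $S_i\subseteq S_{i-1}$. The team must answer with a component $D_i$ of $S_i$ contained in $D_{i-1}$.

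The **coordination depth** $k\in\{0,1,\dots,\infty\}$ is the supremum of the number of rounds the team can guarantee to answer. It can be computed from $\mathcal S$ by backward induction.

## 4 Main Results

We begin with general losses, then solve the affine case, and then turn to LQ systems. Complete proofs are in Section 5 and the appendix.

### 4.1 Lipschitz losses, arbitrary communication graph

**Theorem 1.** *Let Assumption 1 hold and let $H_T=\lceil\frac12\log_2T\rceil$. Then*
$$\begin{aligned}
\texttt{FREE}:&\quad R^*(T)+T^{1/2}=\tilde\Theta\big(T\,v_1(H_T)\big),\\
\texttt{PAID}:&\quad R^*(T)+T^{2/3}=\tilde\Theta\Big(\min_{1\le H\le H_T}\{4^H+T\,v_2(H)\}\Big),\\
\texttt{PAID-NS}:&\quad R^*(T)+T^{2/3}=\tilde\Theta\Big(\min_{1\le H\le H_T}\{4^H+T\,v_1(H)\}\Big).
\end{aligned}$$

The terms added on the left are the usual single-agent rates.

We now describe the algorithm. Fix a winning strategy in $\texttt{GAME}(\beta,H,v)$ and a shift $\tau\in[0,1)$. For $y\in\Theta$, let $Q_j(y)$ be the half-open cube of the grid $\tau\mathbf 1+2^{-j}\mathbb Z^d$ that contains $y$. Let $b_j(y)$ be the distance from $y$ to the boundary of that cube. It is 1-Lipschitz in $y$ and nonincreasing in $j$.

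Choose one point of $\Theta$ in each cube that meets $\Theta$. The points of $Q_1(y),\dots,Q_H(y)$ are legal moves for Nature. Let $C_0\supseteq C_1(y)\supseteq\dots\supseteq C_H(y)$ be the team's replies.

Fix a representative of each connected subset of $\mathcal A$. For each nested pair $C\supseteq C'$ of such sets, fix a walk of exactly $M$ steps in $C$ between their representatives, allowing repeated vertices. Assign each step an *owner*: a sensor that reaches all agents whose actions change in that step.

Concatenating these walks gives $W_y(0),\dots,W_y(HM)$. Step $i$ leads from $W_y(i-1)$ to $W_y(i)$ and has *level* $\lceil i/M\rceil$. The start $W(0)$ does not depend on $y$. The first $jM$ steps and their owners depend only on $Q_j(y)$, and $W_y(i)\in C_j(y)$ for $i\ge jM$.

> **Algorithm 1: `AL-WALK`** (one episode, run by agent $n$)
>
> **Input:** a shift $\tau$, a precision $\varepsilon$, and the estimates $\hat\theta^m$ of the sensors that reach $n$.
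>
> 1. If no sensor reaches $n$, play coordinate $n$ of $W(0)$ and stop.
> 2. Set $\varepsilon_j=\varepsilon\,2^{-(\beta-1)(H-j)}$. Say that sensor $m$ *clears* step $i$, of level $j$, if $b_j(\hat\theta^m)\ge3i\varepsilon_j$.
> 3. Let $W=W_{\hat\theta^m}$ for the first sensor $m$ that reaches $n$.
> 4. Let $i$ be the last step of $W$ that changes coordinate $n$ and is cleared by its owner. Put $i=0$ if there is none.
> 5. Play coordinate $n$ of $W(i)$.

The owner of a step that changes coordinate $n$ reaches $n$, so the agent has every estimate it needs.

### 4.2 Affine losses

**Theorem 2.** *Let Assumption 1 hold, let $\Theta$ be a polytope, and let each $\ell(a,\cdot)$ be affine. If some joint action is optimal on all of $\Theta$, then $R^*(T)=0$. Otherwise $R^*(T)=\tilde\Theta(T^\alpha)$, where $\alpha$ is determined by the coordination depth $k$:*

| Problem | $\alpha$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=\infty$ |
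|---|---|---|---|---|---|---|
| `FREE` | $\frac12+\frac1{2k+2}$ | 1 | 3/4 | 2/3 | 5/8 | 1/2 |
| `PAID` | $\frac23+\frac1{9\cdot2^k-6}$ | 1 | 3/4 | 7/10 | 15/22 | 2/3 |
| `PAID-NS` | $\frac23+\frac2{9k+6}$ | 1 | 4/5 | 3/4 | 8/11 | 2/3 |

*Every $k\in\{0,1,\dots,\infty\}$ is attained by a team of two agents.*

**Corollary 1.** *Fix the graph and the sensors. The largest regret exponent in `FREE`, over all finite teams with Lipschitz losses, is $1$ if some agent is reached by no sensor, $\frac12$ if one sensor reaches every agent, and $\frac34$ otherwise.*

The first two cases are the counterparts of the negative and positive results of Asghari et al.

**Remark 1.** Asghari et al. assume a shared seed, and their experiments show no loss in rate without it. In our setting the seed does not affect the exponent when samples are free. When samples are costly, it strictly lowers the exponent for every $1\le k<\infty$.

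**Remark 2.** Suppose a seed is available and the law of a sensor's sample depends on its own action. Let Assumption 1(a) hold for every action, and 1(b) for at least one action of each sensor. Then the regret lies between the `FREE` and `PAID` rates. Indeed, revealing a sample for every action gives an instance of `FREE`, and playing the informative action costs at most one. At depth one, the regret is thus $\tilde\Theta(T^{3/4})$ for every such feedback structure.

### 4.3 Extension to LQ systems

The effect of private data does not depend on finite action sets or on episodes. Consider four decoupled systems that start at zero. Every occurrence of $w$ denotes a separate standard Gaussian variable.
$$\begin{aligned}
&\text{System 0:}&& s_{t+1}=w,\quad s'_{t+1}=s_t+w,\quad s''_{t+1}=s'_t+w,\\
&\text{Systems }n=1,2:&& p^n_{t+1}=u^n_t+w,\quad q^n_{t+1}=\theta p^n_t+w,\\
&\text{System 3:}&& x_{t+1}=u^3_t+w.
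\end{aligned}$$
Only $\theta\in[-1,1]$ is unknown, and system 0 is uncontrolled. As in Asghari et al., links here carry states only.

- Agent 1 observes systems 0 and 1 and chooses $u^1$.
- Agent 2 observes systems 0 and 2 and chooses $u^2$ and a second input $z$.
- Agent 3 observes systems 1 and 3 and chooses $u^3$.

The cost per step is
$$(u^1)^2+(u^2)^2+(u^3)^2+(z-u^1)^2+(x-\sqrt8\,s'')^2+(q^1-s'')^2.$$
The dynamics are stable and the input weight is positive definite. Let $J(\theta)$ now denote the optimal average cost over all decentralized policies, linear or not. Regret is the expected cost of $T$ steps minus $TJ(\theta)$.

**Theorem 3.** *With a shared seed, the minimax regret of this problem is $\Omega(T^{3/4})$ and $\tilde O(T^{3/4})$. If agent 2 also observes system 1, then $J(\theta)$ is unchanged and the regret is $\tilde O(\sqrt T)$.*

Agent 1 signals $s_t$ to agent 3, and agent 2 must match the sign of that signal. The better sign is that of $\theta$, and no compromise between the two signs is nearly optimal.

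## 5 Key Steps in the Proof of Theorem 1

Throughout, $H\le H_T$. We take $\beta=2$ for `PAID` and $\beta=1$ otherwise. For `FREE` we take $H=H_T$. Put $K=3HM+1$.

### Step 1: Turning a winning strategy of the team into a learning policy

**Lemma 1.** *Suppose that*
$$|\hat\theta^m-\theta|\le\max\{\varepsilon_j,\;b_j(\theta)-K\varepsilon_j\}\quad\text{for all sensors }m\text{ and all }1\le j\le H.\tag{2}$$
*Then the joint action $a$ of `AL-WALK` satisfies*
$$\Delta(a,\theta)\le2v+\sum_{j=1}^H2r_{j-1}\mathbf 1\{b_j(\theta)\le K\varepsilon_j\}.\tag{3}$$

Averaging (3) over the shift gives the next result.

**Lemma 2.** *If the team wins $\texttt{GAME}(\beta,H,v)$, then $R^*(T)=\tilde O(Tv)$ in `FREE`, and $R^*(T)=\tilde O(4^H+Tv)$ in the other two problems.*

### Step 2: Turning a winning strategy of Nature into a lower bound

**Lemma 3.** *If the team has no winning strategy in $\texttt{GAME}(\beta,H,v)$, then $R^*(T)\ge c\min\{Tv,4^H\}/H$.*

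### Step 3: Matching the two bounds

Lemma 2, with a winning $v\le2v_\beta(H)$, gives the upper bounds of Theorem 1. The added single-agent terms are absorbed because $v_\beta(H)\ge2^{1-H}$.

For the lower bounds, let $R'$ be the left side in Theorem 1 multiplied by a large constant times $\log T$. Put $v=2R'/T$. The right sides are $O(T)$, so we may assume $R'\le T$.

In `FREE`, we have $v\ge2^{1-H_T}$ and $4^{H_T}\ge R'$. In the paid problems, choose $H$ with $R'\le4^H<4R'$. Then $H\le H_T$, and $v\ge2^{1-H}$ because $R'\ge T^{2/3}$.

In each case the conclusion of Lemma 3 would give $R^*(T)\ge cR'/H>R^*(T)$. Hence the team wins, and $Tv_\beta(H)\le2R'$. This proves Theorem 1. ∎

## 6 Examples

Let two agents both be sensors, with no link between them. Agent 1 chooses a row and agent 2 a column, so two entries are adjacent when they share a row or a column. For parameters $x,y,z\in[0,1]$, consider the loss matrices
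$$\begin{pmatrix}x&2\\2&y\end{pmatrix},\qquad\begin{pmatrix}x&z&2&2\\2&y&2&2\\2&2&x&y\end{pmatrix}.$$

In the first problem, the optimal set at $x=y$ has two components. Nature can make either one suboptimal in the next round. The depth is one, and the regret in `FREE` is $\tilde\Theta(T^{3/4})$.

In the second problem, every optimal set has a component that contains all of its optimal letters, so the team can answer twice. At $x=y=z$, the only such component is the path $x,z,y$. Nature then raises $z$, which splits the path, and wins in the third round. The depth is two, and the regret in `FREE` is $\tilde\Theta(T^{2/3})$, although no exploration is needed.

## 7 Conclusion

When agents learn from different data, their regret is governed by how the nearly optimal joint actions are connected at successive scales. This gives a characterization for every communication graph, explicit exponents for affine losses, and an LQ system on which $\sqrt T$ regret is impossible even though each agent can identify the model.

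Our constants depend on the number of joint actions, and we make no claim of computational efficiency. Each sensor is assumed to identify the whole parameter, so teams whose sensors identify different parts of it are not covered. We also leave open which other exponents occur in LQ systems.

# Appendix

**Outline.** Appendix A states three standard facts. Appendices B, C and D prove Lemmas 1, 2 and 3. Appendix E proves Theorem 2 and Corollary 1. Appendix F proves Theorem 3.

## A Preliminaries

**Change of measure.** Fix a policy, and let $I(\theta)$ be the expected total number of samples received under $\theta$. The chain rule and Pinsker's inequality bound the distance between the laws of the whole interaction:
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le|\theta-\theta'|\sqrt{B\,I(\theta)/2}.\tag{4}$$
The same bound holds conditionally on the seed.

**Hoffman's bound** (Hoffman, 1952). The distance to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation.

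In the setting of Theorem 2, it follows that there is $\chi\ge1$ with the following property. For all $\theta\in\Theta$ and $r\le1/\chi$, some $\theta'\in\Theta$ satisfies
$$|\theta'-\theta|\le\chi r,\qquad\{a:\Delta(a,\theta)\le r\}\subseteq\mathrm{Opt}(\theta').\tag{5}$$
To see this, apply the bound to $\{\theta'\in\Theta:E\subseteq\mathrm{Opt}(\theta')\}$ for each of the finitely many $E\subseteq\mathcal A$. If that set is empty, then $\max_{a\in E}\Delta(a,\cdot)$ has a positive minimum on $\Theta$, and we take $1/\chi$ below it.

**Gaussian channel** (Cover and Thomas, 2006). Let $s,w$ be independent standard Gaussians and let $\mathbb Ef(s)^2=P$. Every estimator of $s$ from $f(s)+w$ has mean squared error at least $1/(1+P)$. Linear $f$ attains this bound.

## B Proof of Lemma 1

Fix a sensor $m$ and a level $j$. By (2), either $|\hat\theta^m-\theta|\le\varepsilon_j$, or both $b_j(\theta)$ and $b_j(\hat\theta^m)$ are at least $K\varepsilon_j$. Since $K\ge3i+1$, the following hold for every step $i$ of level $j$.

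(i) If $b_j(\theta)\ge(3i+1)\varepsilon_j$, then every sensor clears step $i$.

(ii) If some sensor clears step $i$, then $b_j(\theta)\ge(3i-1)\varepsilon_j$.

Let $i$ be the last step cleared by any sensor. If there is none, the joint action is $W(0)$.

Otherwise let $j$ be its level. By (ii), $b_j(\theta)>\varepsilon_j$. By (2), every estimate is then at distance less than $b_j(\theta)$ from $\theta$, so it lies in $Q_j(\theta)$. All the walks used by the agents therefore agree with $W_\theta$ through step $i$, including their owners.

Every earlier step $i'$, of level $j'\le j$, satisfies
$$b_{j'}(\theta)\ge b_j(\theta)\ge(3i-1)\varepsilon_j\ge(3i'+1)\varepsilon_{j'}.$$
By (i), all sensors clear it. No sensor clears a later step. Hence the joint action is $W_\theta(i)$ if the owner of step $i$ clears it, and $W_\theta(i-1)$ otherwise.

Now suppose $b_l(\theta)>K\varepsilon_l$ for some level $l$. By (i), all sensors clear step $lM$. The joint action is then $W_\theta(i'')$ for some $i''\ge lM$, so it belongs to $C_l(\theta)$. Its gap is at most $r_l+2^{-l}\le2r_l$.

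If every indicator in (3) vanishes, take $l=H$. Otherwise let $j$ be the first level with a nonzero indicator and take $l=j-1$. When $j=1$, use $\Delta\le1\le2r_0$ instead. ∎

## C Proof of Lemma 2

On the circle $\mathbb R/\mathbb Z$, the set $\{\tau:b_j(\theta)\le x\}$ is covered by $d2^j$ arcs of length $2x$. Hence
$$\mathbb P_\tau(b_j(\theta)\le x)\le3d\,2^jx\tag{6}$$
if $\tau$ is uniform on $[0,1)$. The same holds if $\tau$ is uniform on the multiples of $1/n$ in $[0,1)$ and $1/n\le x$.

We have $r_{j-1}\varepsilon_j2^j=2^\beta v\varepsilon2^H$. The mean over $\tau$ of the right side of (3) is therefore
$$O\big(H^2v(1+\varepsilon2^H)\big).\tag{7}$$

**`FREE`.** For $n=1,2,4,\dots$, use the first $n$ samples in episodes $n+1,\dots,2n$, with $\varepsilon=B\sqrt{\log(2T)/n}$. During these episodes let $\tau$ run through the multiples of $1/n$.

Condition (2) holds for all these shifts with probability at least $1-N/T$. By (7), the block costs $\tilde O(v(n+\sqrt{nT}))+N$. This bound also covers a truncated last block. Summing over blocks gives $\tilde O(Tv)$.

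**`PAID-NS`.** Each sensor first buys $\lceil B^24^H\log(2T)\rceil$ samples. The agents then run `AL-WALK` with $\varepsilon=2^{-H}$, using $\tau=(t-1)/T$ in episode $t$. Here $1/T\le K\varepsilon$, so (7) gives regret $\tilde O(4^H+Tv)$.

**`PAID`.** Draw a single uniform $\tau$ from the seed. Take $\varepsilon=2^{-H}$, so that $\varepsilon_j=2^{j-2H}$. In stage $l=1,2,\dots$, a sensor brings its sample size to $\lceil B^24^l\log(2T)\rceil$. It stops and keeps its current estimate if
$$2^{-l}\le\max\{\varepsilon_j,\;b_j(\hat\theta^m)-K\varepsilon_j-2^{-l}\}\quad\text{for all }j.$$
It stops by stage $2H$. Except with probability $2HN/T$, every stage-$l$ estimate has error at most $2^{-l}$. On this event the final estimates satisfy (2).

On the same event, a sensor continues beyond stage $l$ only if $b_j(\theta)\le(K+3)2^{-l}$ for some $j<2H-l$. By (6), this has probability $O(H4^{H-l})$. The next stage requires $O(4^l\log T)$ samples, so the expected number of purchases is $\tilde O(4^H)$.

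An agent acts arbitrarily until all sensors that reach it have stopped, and then runs `AL-WALK`. Each episode before the last sensor stops costs at most $N+1$. By (7), the remaining episodes cost $\tilde O(Tv)$. The exceptional event contributes $O(H)$. ∎

## D Proof of Lemma 3

Fix a policy with worst-case regret $R$. For a given episode $t$ and seed $\omega$, let $\mu_\theta$ be the conditional law of $a_t$. Let $I(\theta)$ be the conditional expected number of samples received over the whole horizon. Put $\eta=1/(4N+4)$.

### Step 1: The joint action concentrates on one component

*If $\mu_\theta(L)\ge1-\eta$, then some component of $L$ has $\mu_\theta$-mass at least $3/4$.* We call this component *dominant*.

To prove this, observe that replacing the sample sequence of sensor $m$ changes only the decisions of agents reached by $m$. This follows by induction on time, because any other agent hears only from sensors that $m$ does not reach.

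Take two independent copies of all sample sequences, and pass from the first copy to the second one sensor at a time. This produces at most $N+1$ joint actions, each with law $\mu_\theta$. Consecutive ones are adjacent, and the first and last are independent.

With probability at least $3/4$ they all lie in $L$, and hence in one component. Thus $\sum_C\mu_\theta(C)^2\ge3/4$, where the sum runs over the components of $L$. The claim follows.

### Step 2: Selecting test points

The game has finite length and perfect information, so Nature has a winning strategy. Consider the positions $(C_0,\theta_1,\dots,C_{j-1})$ consistent with it. For fixed $j$, two distinct positions first differ at a move of the team, so their last sets are disjoint. There are therefore at most $M$ such positions.

For each position, let $\theta_j$ be Nature's next move. Place *level-$j$ test points* along the segment from $\theta_{j-1}$ to $\theta_j$, including both ends. For $j=1$, use only $\theta_1$. Consecutive points are at most $c_1\varepsilon_j$ apart, where
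$$\varepsilon_j=2^{-H}2^{-(\beta-1)(H-j)},\qquad c_1=(4BN)^{-1/2}.$$
In total there are $O(2^{\beta(H-j)})$ level-$j$ points. Call such a point $\theta$ *good* for $(t,\omega)$ if
$$\mu_\theta(L_j(\theta))\ge1-\eta\quad\text{and}\quad I(\theta)\le N\varepsilon_j^{-2}.\tag{8}$$

### Step 3: Some test point is not good

Suppose that all points are good for some $(t,\omega)$. We construct a play that defeats Nature's strategy.

The components of $\mathcal A$ are obtained by fixing the actions of the agents that no sensor reaches. These actions are determined by $(t,\omega)$. Hence one component $C_0$ supports $\mu_\theta$ for every $\theta$. The team starts with $C_0$. In round $j$ it plays the $\mu_{\theta_j}$-dominant component $C_j$ of $L_j(\theta_j)$.

The first reply is legal by the choice of $C_0$. Let $j\ge2$. By (1), (8) and Step 1, the fixed set $L_{j-1}(\theta_{j-1})$ has a dominant component at every test point of the segment from $\theta_{j-1}$ to $\theta_j$.

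By (4) and (8), the laws at consecutive points are at TV distance less than $1/2$. The dominant component therefore does not change along the segment, and $\mu_{\theta_j}(C_{j-1})\ge3/4$. Thus $C_j$ meets $C_{j-1}$ and is legal. The team completes all rounds, which is a contradiction.

### Step 4: Counting

Let $t$ be uniform on $\{1,\dots,T\}$ and independent of $\omega$. By Markov's inequality, the first condition in (8) fails at a given level-$j$ point with probability at most $R/(\eta Tr_j)$. The sum over all test points is $O(HR/(Tv))$. For the second condition there are three cases.

- In `FREE`, it never fails, because $I(\theta)\le NT\le N4^H$.
- In `PAID-NS`, there is no seed, so $I(\theta)\le R$. It never fails unless $R>4^H$, and in that case the lemma already holds.
- In `PAID`, it fails with probability at most $R\varepsilon_j^2=R\,4^{-H}4^{-(H-j)}$. The sum over all test points is $O(HR\,4^{-H})$.

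By Step 3, the failure probabilities sum to at least one. Hence $R\ge c\min\{Tv,4^H\}/H$. ∎

## E Proof of Theorem 2 and Corollary 1

Let $\nu_i=1+\beta+\dots+\beta^{i-1}$, with $\nu_0=0$. We first show that
$$v_\beta(H)=\Theta(2^{-\kappa H}),\qquad\kappa=1-1/\nu_{k+1},\tag{9}$$
where $\kappa=1$ if $k=\infty$. It suffices to consider large $H$.

For finite $k$, put $\lambda=H/\nu_{k+1}$ and $v^*=2^{\lambda-H}$. Define
$$j_i=\lceil H-\lambda\nu_{k+1-i}\rceil,\qquad\rho_i=2^{-j_i},\qquad0\le i\le k+1.$$
Then $j_0=0$, $j_{k+1}=H$ and $j_{i+1}-j_i\ge\lambda-1$. The identity $1+\beta\nu_i=\nu_{i+1}$ gives
$$r_{j_{i+1}}=\Theta(\rho_i\,v/v^*),\qquad0\le i\le k.\tag{10}$$

### Step 1: A strategy for the team

Let $v$ be a sufficiently large constant multiple of $v^*$, so that $r_{j_{i+1}}\ge5\chi\rho_i$. For large $H$ we also have $5\chi\rho_{i+1}\le\rho_i$.

The team follows a strategy that answers $k$ rounds of the finite game. Until round $j_1$ all level sets equal $\mathcal A$, and it keeps $D_0$.

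In round $j_i$, for $1\le i\le k$, apply (5) at $\theta_{j_i}$ with $r=3\rho_i$. Let $S_i\in\mathcal S$ be the resulting optimal set. All later moves of Nature lie within $2\rho_i$ of $\theta_{j_i}$. Consequently,
$$\Delta(a,\theta_j)\le5\chi\rho_i\qquad\text{for all }a\in S_i\text{ and }j\ge j_i.$$
This shows that $S_i\subseteq L_j(\theta_j)$ for $j_i\le j\le j_{i+1}$. It also shows that $S_{i+1}\subseteq S_i$, because each $a\in S_{i+1}$ has
$$\Delta(a,\theta_{j_i})\le5\chi\rho_{i+1}+2\rho_i\le3\rho_i.$$

The sets $S_i$ are therefore legal moves in the finite game. Let $D_i$ be the answers. From round $j_i$ until the next update, the team plays the component of $L_j(\theta_j)$ that contains $D_i$. It uses $D_k$ through round $H$. Consecutive components intersect, so the team wins.

If $k=\infty$, fix an integer $\lambda_0$ with $2^{\lambda_0}\ge5\chi$. The same argument works with $j_i=i\lambda_0$ and $v=5\chi2^{\lambda_0-H}$. Together with $v_\beta(H)\ge2^{1-H}$, this proves (9) for $k=\infty$.

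### Step 2: A strategy for Nature

Let $k<\infty$. For each $S\in\mathcal S$, fix $\theta_S$ with $\mathrm{Opt}(\theta_S)=S$. Let $\gamma$ be the smallest positive value of $\Delta(a,\theta_S)$ over all $a$ and $S$. By (10), if $v\le cv^*$ then $r_{j_{i+1}}<\gamma\rho_i$ for all $i$.

Nature follows a strategy $S_1,S_2,\dots$ that wins the finite game by round $k+1$. In rounds $j_i<j\le j_{i+1}$ it plays
$$\phi_{i+1}=(1-\rho_i)\phi_i+\rho_i\theta_{S_{i+1}},\qquad\text{with }\phi_1=\theta_{S_1}.$$
These moves are legal, since the change in round $j_i+1$ has size at most $\rho_i$.

Every action in $S_{i+1}$ is optimal at all of $\theta_{S_1},\dots,\theta_{S_{i+1}}$. Hence each $\Delta(a,\cdot)$ is affine on the convex hull of these points. It follows that $\Delta(a,\phi_{i+1})$ is zero for $a\in S_{i+1}$ and at least $\gamma\rho_i$ otherwise.

Therefore $L_{j_{i+1}}(\phi_{i+1})=S_{i+1}$. Nature treats the team's reply in round $j_{i+1}$ as its answer $D_{i+1}$ in the finite game, and wins by round $j_{k+1}=H$. This proves (9).

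### Step 3: The exponents

By (9), the right side in Theorem 1 has order $T^{1-\kappa/2}$ in `FREE` and $T^{2/(2+\kappa)}$ in the paid problems. We have $\nu_{k+1}=k+1$ for $\beta=1$, and $\nu_{k+1}=2^{k+1}-1$ for $\beta=2$. Substitution gives the table. For finite $k$ these rates exceed the added single-agent terms by a power of $T$, so they are also the rates of $R^*(T)$.

For $k=\infty$ the lower bound remains to be shown. The concave, piecewise affine function $J$ is not affine on $\Theta$. Otherwise an action that is optimal at a relative interior point would be optimal everywhere.

So $J$ has a kink at a point $\bar\theta$ inside some segment of $\Theta$, with unit direction $e$. For small $\epsilon>0$ and $\theta_\pm=\bar\theta\pm\epsilon e$, every $a$ satisfies
$$\Delta(a,\theta_+)+\Delta(a,\theta_-)\ge2J(\bar\theta)-J(\theta_+)-J(\theta_-)\ge c\epsilon.$$
Consider a policy with worst-case regret $R$ that receives at most $n$ samples in expectation. Taking $\epsilon=c/\sqrt n$ in (4) gives $R\ge cT/\sqrt n$. Use $n=NT$ in `FREE` and $n=R+1$ in the paid problems.

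### Step 4: Every finite positive depth occurs

Fix $1\le k<\infty$. Take two sensors with no links, and let $\Theta=[0,1]^{k+1}$. The joint actions
$$(1,1),(1,2),(2,2),(2,3),(3,3),\dots$$
form an induced path. We write words in the letters $0,\dots,k$ along this path. A joint action carrying a letter has the corresponding coordinate of $\theta$ as its loss. All other joint actions have loss 2.

For a nonempty set $I$ of letters, let $w_1(I)$ be the single letter $\min I$. Let $w_{i+1}(I)$ be the concatenation of the words $w_i(I')$ over all nonempty $I'\subseteq I$, with the *separator* $\min I$ between consecutive words. Write all the words $w_k(I)$ on the path, separated by blanks.

The optimal sets correspond to the nonempty sets of letters. Their components are the maximal runs of those letters.

When Nature names $I_i$ in round $i\le k$, the team can keep a run that contains a copy of $w_{k+1-i}(I_i)$. The depth is thus at least $k$.

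Conversely, let Nature begin with all $k+1$ letters. The team's answer is one word $w_k(\cdot)$. Nature deletes that word's separator, which confines the team to one word $w_{k-1}(\cdot)$. It continues in the same way, deleting at most one letter per round. After round $k$, the team holds a single position while at least two letters remain. Nature deletes the letter at that position and wins. The depth is exactly $k$.

### Step 5: The remaining depths and Corollary 1

Give every agent the actions 0 and 1. Let the two unanimous joint actions have losses $x$ and $y$, with $(x,y)\in[0,1]^2$. Let all other joint actions have loss 2.

- If some agent is reached by no sensor, then $D_0$ fixes its action, and the depth is 0.
- If one sensor reaches every agent, then all joint actions are adjacent, and the depth is $\infty$.
- Otherwise $\mathcal A$ is connected but the two unanimous actions are not adjacent, and the depth is 1.

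This completes the proof of Theorem 2 and gives the lower bounds in Corollary 1.

Now let the losses be Lipschitz. If one sensor reaches every agent, every level set is connected, so $v_1(H)=2^{1-H}$ by (1).

If $\mathcal A$ is connected, take $v=2^{1-H/2}$. All level sets equal $\mathcal A$ through round $\lceil H/2\rceil$. Later moves of Nature total at most $v$, so an action that is optimal in that round belongs to every later level set. The team wins by following its component. Theorem 1 now gives the upper bounds in Corollary 1. ∎

## F Proof of Theorem 3

Let $s,w$ be independent standard Gaussians. For square-integrable $f$, put $Y=f(s)+w$ and define
$$\varphi_f(Y)=\mathbb E[s\mid Y],\quad P(f)=\mathbb Ef(s)^2,\quad m(f)=\mathbb E[sf(s)],\quad G(f)=\mathbb E\varphi_f(Y)^2.$$
Let $F=P-4G+1$. The Gaussian channel bound gives $G\le P/(1+P)$, so $F\ge(P-1)^2/(1+P)\ge0$. Also $P\le F+3$.

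### Step 1: Nearly optimal signals have a definite sign

**Lemma 4.** *There is $\zeta\in(0,\frac14]$ such that $F(f)\le\zeta$ implies $|m(f)|\ge\frac12$.*

*Proof.* Let $F(f_i)\to0$. It suffices to show that $|m(f_i)|\to1$ along a subsequence. Define two probability densities on $\mathbb R^2$:
$$\pi_i(s,y)=\tfrac1{2\pi}e^{-s^2/2-(y-f_i(s))^2/2},\qquad\pi_i'(s,y)=\tfrac1{2\pi}e^{-y^2/4-(s-\varphi_{f_i}(y))^2}.$$
Direct calculation gives
$$\mathrm{KL}(\pi_i\|\pi_i')=-1+\frac{1+P(f_i)}4+1-G(f_i)=\frac{F(f_i)}4.$$
Thus $\mathrm{TV}(\pi_i,\pi_i')\to0$, and $\Lambda_i=\log(\pi_i/\pi_i')$ tends to zero in $\pi_i$-probability.

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^2$. The quantities $\mathrm{KL}(\Gamma\|\pi_i)=P(f_i)/2$ are bounded. For every event $E$,
$$\Gamma(E)\log(1/\pi_i(E))\le\mathrm{KL}(\Gamma\|\pi_i)+\log2.$$
Hence $\Lambda_i\to0$ in $\Gamma$-probability, and almost everywhere along a subsequence.

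By Fubini's theorem, there are $y\ne y'$ such that, for almost every $s$,
$$\Lambda_i(s,y)-\Lambda_i(s,y')=(y-y')f_i(s)-2s\big(\varphi_{f_i}(y)-\varphi_{f_i}(y')\big)+\mathrm{const}_i\longrightarrow0.$$
So $f_i(s)-a_is-b_i\to0$ almost everywhere, for some numbers $a_i,b_i$. These numbers are bounded, because $(f_i)$ is bounded in $L^2$.

Along a further subsequence, $f_i(s)\to as+b$ almost everywhere and weakly in $L^2$. In particular $m(f_i)\to a$. The $y$-marginal of $\pi_i$ converges weakly to $\mathcal N(b,a^2+1)$, while that of $\pi_i'$ is $\mathcal N(0,2)$. Therefore $a^2=1$. ∎

### Step 2: Decomposing the cost

Let $\mathcal F_t$ be generated by the seed and by all state coordinates up to time $t$ except $s_t$. For $t\ge1$, the variable $s_t$ is standard Gaussian and independent of $\mathcal F_t$. Freezing the rest of each agent's history, we write $u^1_t=f_t(s_t)$ and $z_t=g_t(s_t)$, where the functions $f_t,g_t$ are $\mathcal F_t$-measurable.

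Define *stage $t$* to consist of the cost terms
$$(u^1_t)^2+(z_t-u^1_t)^2+(u^3_{t+1})^2+(x_{t+2}-\sqrt8\,s''_{t+2})^2+(q^1_{t+2}-s''_{t+2})^2.$$
Up to additive noise, $s''_{t+2}$, $x_{t+2}$ and $q^1_{t+2}$ equal $s_t$, $u^3_{t+1}$ and $\theta f_t(s_t)$, respectively.

Given $\mathcal F_t$, the only observation of agent 3 up to time $t+1$ that involves $s_t$ is $p^1_{t+1}=f_t(s_t)+w$. Moreover,
$$\min_h\mathbb E\big[h(Y)^2+(h(Y)-\sqrt8\,s)^2\big]=8-4G(f),$$
with minimizer $h=\sqrt2\,\varphi_f$. Adding the noise variances, we find that the conditional expected cost of stage $t$ is at least $28+\theta^2+\Psi_\theta(f_t,g_t)$, where
$$\Psi_\theta(f,g)=F(f)+\mathbb E(f-g)^2+\theta^2P(f)-2\theta m(f).$$
Equality holds for the minimizing $h$.

For fixed $P$, a linear $f$ maximizes both $G$ and $|m|$. The minimum $\psi(\theta)$ of $\Psi_\theta$ is therefore attained at some $f(s)=g(s)=\alpha(\theta)s$. Taking $\alpha=\pm1$ shows that $\psi(\theta)\le0$. Since $\Psi_\theta\ge P-3-2\sqrt P$, we also have $|\alpha(\theta)|\le3$.

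Using these linear laws at every stage, with $u^2=0$, attains the lower bound. Hence
$$J(\theta)=28+\theta^2+\psi(\theta).$$
The same argument applies if agent 2 also observes system 1.

Let $e_t=\Psi_\theta(f_t,g_t)-\psi(\theta)\ge0$. Fix a policy with finite worst-case regret, and let $R$ be that regret plus $3\max_\theta J(\theta)$. Dropping incomplete stages gives, for every $\theta$,
$$\sum_{t=1}^{T-3}\mathbb E_\theta e_t+\sum_{t=0}^{T-1}\mathbb E_\theta(u^2_t)^2\le R.\tag{11}$$

### Step 3: The lower bound

Let $\sigma^1_t$ and $\sigma^2_t$ be the signs of $m(f_t)$ and $m(g_t)$. We assign the sign $+$ to zero or undefined values.

Let $|\theta|\le\zeta/16$. Since $2|m|\le1+P\le F+4$,
$$e_t\ge F(f_t)/2+\mathbb E(f_t-g_t)^2-4|\theta|.$$
If $e_t<\zeta/4$, then $F(f_t)<\zeta$ and $|m(f_t)-m(g_t)|<\frac12$. By Lemma 4, the two signs agree. If they are opposite to the sign of $\theta$, negating both functions lowers $\Psi_\theta$ by at least $2|\theta|$. Therefore
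$$e_t\ge\tfrac\zeta4\,\mathbf 1\{\sigma^1_t\ne\sigma^2_t\},\qquad e_t\ge2|\theta|\,\mathbf 1\{\sigma^2_t\ne\operatorname{sign}\theta\}.\tag{12}$$

Enlarge $\omega$ to contain all random seeds and the entire trajectory of system 0. Its law does not depend on $\theta$. Given $\omega$, systems 1 and 2 evolve independently, so $\sigma^1_t$ and $\sigma^2_t$ are independent. Put $\mu(\theta)=\mathbb P_\theta(\sigma^2_t=+\mid\omega)$. Then
$$\mathbb P_\theta(\sigma^1_t\ne\sigma^2_t\mid\omega)\ge\min\{\mu(\theta),1-\mu(\theta)\}.$$

Let $\delta=T^{-1/4}$, with $T$ large enough that $\delta\le\zeta/16$. Cover $[-\delta,\delta]$ by $O(T^{1/4})$ grid points, including both endpoints, with spacing at most $1/(2\sqrt T)$. Let $t$ be uniform on $\{1,\dots,T-3\}$. By (11), (12) and Markov's inequality, each of the following events in $(t,\omega)$ has probability $O(RT^{-3/4})$:

1. $\mu(-\delta)\ge\frac14$ or $\mu(\delta)\le\frac34$.
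2. $\mu(\theta)\in[\frac14,\frac34]$ at some grid point.
3. $\mathbb E_\theta[\sum_{i<T}(u^2_i)^2\mid\omega]>T$ at some grid point.

Suppose none of them occurs. Then $\mu$ changes by more than $\frac12$ between two neighboring grid points $\theta,\theta'$. However, the conditional laws of system 2 at these points have relative entropy
$$\tfrac12(\theta-\theta')^2\sum_{i<T}\mathbb E_\theta[(p^2_i)^2\mid\omega]\le\tfrac12\cdot\tfrac1{4T}\cdot2T=\tfrac14.$$
By Pinsker's inequality their TV distance is less than $\frac12$, a contradiction. So one of the three events always occurs, and $R=\Omega(T^{3/4})$.

### Step 4: The upper bounds

For $y\in[-1,1]$, consider the linear laws of Step 2 that are optimal at $y$. Their gains are uniformly bounded. If all agents use the same $y$, the excess cost per stage is $O(|y-\theta|)$. If they use different values, it is $O(1)$.

Keep the gains fixed on epochs of doubling length. Estimate $\theta$ by least squares from the $n$ pairs $(p_t,q_{t+1})$ of the preceding epoch, and clip the estimate to $[-1,1]$. Given the gains, the regressors are independent Gaussians of variance at least one, and they are independent of the regression noise. The error is therefore $O(\sqrt{\log T/n})$ with probability at least $1-1/T$.

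If agent 2 observes system 1, all agents use the estimate from that system. Summing over epochs gives regret $\tilde O(\sqrt T)$.

Otherwise, agents 1 and 3 use the estimate from system 1, and agent 2 uses the estimate from system 2. Each rounds its estimate to a common, uniformly shifted grid of mesh $T^{-1/4}$ and clips the result. Rounding costs $O(T^{-1/4})$ per stage. The rounded values differ with probability $\tilde O(T^{1/4}/\sqrt n)$. Summing over epochs gives regret $\tilde O(T^{3/4})$. ∎
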